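# Stationary Inventory Control and Pricing with a Fixed Ordering Cost Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Simchi-Levi proved that a stationary $(s,S,p)$ policy is optimal in the infinite horizon, single product model with price dependent demand, backlogging and a fixed ordering cost. We show that their theorem cannot be strengthened to a polynomial time algorithm when the data are written in binary and the demand scenarios are listed explicitly. Suppose that the demand curve and the holding and shortage costs are linear, and that the noise has both a multiplicative and an additive part. Then it is EXPTIME-complete to distinguish an optimal average profit of at least $1$ from one of at most $-1$. The same holds for discounted profit when the discount factor is part of the input. Unless EXPTIME $\subseteq$ P/poly, there are profitable instances in which no $(s,S,p)$ policy that breaks even on average has a short description from which prices can be computed efficiently. For additive noise and a hyperbolic demand curve, comparing the optimal profit exactly with a threshold is EXPTIME-complete, under the average criterion and for every fixed rational discount factor. Our instances use exponentially large numbers, so pseudo-polynomial algorithms are not excluded.

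## 1 Introduction

A firm that adjusts its price to its stock must decide when to order, how much to order and what to charge. Structural theorems are valued largely because they promise to make these decisions easy to compute and to store. We ask whether that promise holds in a basic stationary model.

Without a fixed ordering cost, Federgruen and Heching [5] established the optimality of base stock list price policies. Chen and Simchi-Levi added a fixed cost. They found that $(s,S,p)$ policies can be suboptimal over a finite horizon [3], yet are optimal over an infinite horizon with stationary data [4]. Huh and Janakiraman [10] gave another proof under more general conditions. Algorithms that search for the best policy were developed by Zheng and Federgruen [15] for a fixed price and by Feng and Chen [6] with pricing. They work through individual inventory levels, whose number can be exponential in the length of the data.

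The closest lower bound we know is due to Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [9]. They proved #P-hardness of a finite horizon inventory problem in which the demand distribution varies over time. That result does not cover stationary data, and it excludes polynomial algorithms only under an unproved hypothesis. EXPTIME-hardness excludes them unconditionally. It is known for the control of queueing networks [13] and for general Markov decision processes with a horizon written in binary [1]. Those problems offer a reduction many state variables or an arbitrary transition graph. The model of [4] has one state variable, a concave single period profit and noise that does not depend on the state.

In this paper we prove three lower bounds for that model, with binary data and finitely many demand scenarios.

- Deciding whether the firm can make a profit on average is EXPTIME-complete, even if the optimum is promised to lie outside $(-1,1)$. The demand curve and the inventory costs are linear, and the noise is of the general form allowed in [4]. The same holds for discounted profit if the discount factor is part of the input (Theorem 5.1).
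- In the same average profit setting, knowing $s$ and $S$ does not help. There are profitable instances in which the prices of every $(s,S,p)$ policy that breaks even encode an EXPTIME-complete language (Theorem 5.2).
- With additive noise and a hyperbolic demand curve, the exact threshold problem is EXPTIME-complete under the average criterion and for every fixed rational discount factor (Theorem 6.1).

In these instances the profit margin is exponentially small relative to revenue. The results therefore limit what structure can guarantee, and do not say that typical instances are hard.

The first two results use the interactive proofs of Goldwasser, Kalai and Rothblum [7] and the standard encoding of circuits by subset sums. The new step is to let a rare multiplicative shock audit the firm's price. The third uses the countdown games of Jurdziński, Laroussinie and Sproston [11]. It also borrows from Larsson and Wästlund [12] and Gurvich and Vyalyi [8] the idea of storing a control state in the position of a subtraction game.

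Section 2 sets up the model. Section 3 relates it to the problem of steering the inventory past one forbidden level. Section 4 gives upper bounds. Sections 5 and 6 prove the lower bounds for general and additive demand, and Section 7 discusses their scope.

## 2 The Model

In period $t$ the firm observes its inventory $x_t$ and raises it to $y_t\ge x_t$, paying $k\geq 0$ if $y_t>x_t$. It then chooses a price or, equivalently, an expected demand $d_t\in[\underline d,\bar d]$. Both decisions are real numbers. The firm earns expected revenue $R(d_t)$, its inventory becomes
$$x_{t+1}=y_t-\alpha_td_t-\beta_t,$$
and it pays $h(x_{t+1})$. The variable ordering cost is zero.

**Assumption 1** *The pairs $(\alpha_t,\beta_t)$ are independent copies of a pair $(\alpha,\beta)$ with finite support, where $\alpha\ge0$, $E\{\alpha\}=1$, $E\{\beta\}=0$ and $\alpha\underline d+\beta>0$.*

Demand is **additive** if $\alpha\equiv1$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

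**Assumption 2** *The inventory cost is $h(x)=h_+x^++h_-x^-$ with $h_+,h_->0$. The price $R(d)/d$ is positive. It equals either $r_1-r_2d$ with $r_2>0$ (a **linear** demand curve) or $r_1+r_0/d$ with $r_0>0$ (a **hyperbolic** demand curve).*

These are special cases of the assumptions of [4]. An *instance* lists all parameters, scenarios and probabilities as rational numbers in binary.

Let $0<\gamma\le1$. For a given policy, let $V_\tau$ be the expected $\gamma$-discounted profit over $\tau$ periods, starting from zero inventory. The *value* of the policy is
$$\limsup_{\tau\to\infty}\ V_\tau\Big/\sum_{t=1}^{\tau}\gamma^{t-1}.$$
This is the average profit if $\gamma=1$, and $1-\gamma$ times the discounted profit otherwise. Let $v^\gamma$ be the optimal value over all policies, including randomized and history dependent ones. A stationary $(s,S,p)$ policy orders up to $S$ when $x_t\le s$, does not order otherwise, and charges $p(y_t)$.

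Define
$$\Pi(y,d)=R(d)-E\{h(y-\alpha d-\beta)\},\qquad Q(y)=\max_{\underline d\le d\le\bar d}\Pi(y,d).$$
The following lemma collects Proposition 1, Lemma 4 and Theorems 3.1, 5.1 and 6.1 of [4], in the numbering of the 2002 manuscript.

**Lemma 1** *There are numbers $s^\gamma\le S^\gamma$ and $c^\gamma$, and a function $\phi\le k$ that vanishes on $(-\infty,s^\gamma]$, with the following properties.*

*(a) $Q(s^\gamma)=c^\gamma\ge\max Q-k$, and $Q\ge c^\gamma$ on $[s^\gamma,S^\gamma]$.*

*(b) For every $x$,*
$$\phi(x)+c^\gamma=\max_{y\ge x,\ \underline d\le d\le \bar d}\big\{-k\mathbf 1_{y>x}+\Pi(y,d)+\gamma E\{\phi(y-\alpha d-\beta)\}\big\}.\tag{1}$$

*(c) A stationary $(s^\gamma,S^\gamma,p)$ policy attains the maximum in (1) and is optimal, and $v^\gamma=c^\gamma+(1-\gamma)\phi(0)$.*

EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}(n)}$. It is closed under complement and strictly contains P. The class P/poly consists of the languages with circuits of polynomial size. All our reductions run in polynomial time.

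## 3 Preliminaries

Our lower bounds pass through an auxiliary problem. Its controller should order only at or below level $0$, should order up to a level $N$, and should never land near $0$.

**Definition 3.1** *A **depletion system** consists of integers $\underline z<\bar z$ and $N$, and a finite list of outcomes $\omega$ with rational probabilities $\pi_\omega>0$ and demands $D_\omega(z)=a_\omega z+b_\omega$. The coefficients are integers, the $a_\omega$ are nonnegative and not all zero, and $D_\omega\ge1$ on $[\underline z,\bar z]$. If $*$ is an outcome minimizing $D_\omega(\bar z)$, we require $N':=N-D_*(\bar z)\ge1$.*

At a real level $x$, the controller chooses real numbers $y\ge x$ and $z\in[\underline z,\bar z]$. Choosing $y>x$ is called ordering. An independent outcome $\omega$ then moves the level to $x^\circ=y-D_\omega(z)$. Put
$$g(x)=(1-|x|)^+,\qquad \Delta=y-N+a_*(\bar z-z),$$
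and note that $\Delta\ge y-N$. The *penalty* of the period is
$$\psi=g(x^\circ)+\begin{cases}x^-+(x-N)^+,&\text{if }y=x,\\ x^++\max\{|y-N|,|\Delta|\},&\text{if }y>x.\end{cases}\tag{2}$$

The system is *safe* if some strategy starts at $N$, never orders, uses $\bar z$ in the first period and integer controls afterwards, and surely never visits $0$. Given a positive integer $H$, a *run* is a strategy for $H$ periods that begins, at any level, with an order. The penalty of a run is the expected sum of its $H$ penalties.

We now turn a depletion system into an instance. Fix $H$, a rational $\gamma\in(0,1]$, a rational $r>0$ and an integer $B\ge N+\max_\omega D_\omega(\bar z)$. Let
$$\mu=\frac1{2H},\qquad\theta=\frac2{\gamma(1-\mu)},\qquad\Lambda=\frac{3\theta}{\pi_*},\qquad\lambda=\frac{\Lambda+2}{\mu}.$$
Demand is $D_\omega(z)+\sigma$, where the *surge* $\sigma$ is independent of $\omega$. It takes the values $B-1$, $B+1$ and $B+N'$ with probabilities $1/\lambda$, $1/\lambda$ and $\Lambda/\lambda$. With the remaining probability $1-\mu$ it is zero.

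The expected demand $d=E\{a_\omega\}z+E\{b_\omega+\sigma\}$ is an increasing affine function of $z$. Assumption 1 holds with
$$\alpha=a_\omega/E\{a_\omega\},\qquad\beta=b_\omega+\sigma-\alpha E\{b_\omega+\sigma\},$$
and demand is additive if all $a_\omega$ are equal. The remaining data are
$$k=\theta N,\qquad h_+=\Lambda+2-\theta,\qquad h_-=\lambda-h_+,\qquad R(d)=r_0+\theta d,$$
where
$$r_0=r+h_+B+\Lambda N'-(\Lambda+2)E\{\sigma\}=r+[(1-\mu)(\Lambda+2)-\theta]B+(1-\mu)\Lambda N'.$$
Since $\mu\le1/2$ and $\Lambda\ge3\theta$, the numbers $h_+$, $h_-$ and $r_0$ are positive. Thus Assumption 2 holds with a hyperbolic demand curve.

In this instance, *level* means inventory minus $B$. Whenever a policy orders, its decisions along the surge-free continuations of that history form a run. We call these the runs of the policy.

**Proposition 1** *(a) If the system is safe, some stationary $(B,B+N,p)$ policy has value $r$.*

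*(b) If every run of a policy has penalty at least $\delta\in(0,1]$, its value is at most $r-\kappa\delta$. Here $\kappa=1/(2(N+H+2))$ if $\gamma=1$, and $\kappa=(1-\gamma)\gamma^H/2$ if $\gamma<1$.*

**Proof.** Let $x$ and $y$ be the levels before and after ordering, and let $x'=x^\circ-\sigma$ be the next level. Since $h(u)=h_+u+\lambda u^-$, averaging over the surge gives
$$E\{h(x'+B)\}=h_+(y-d+B)+E\{\lambda(1-\mu)(x^\circ+B)^-+(x^\circ+1)^-+(x^\circ-1)^-+\Lambda(x^\circ-N')^-\}.$$
We substitute the identities
$$(u+1)^-+(u-1)^-=2u^+-2u+g(u),\qquad (u-N')^-=(u-N')^+-u+N',$$
$$E\{x^\circ\}=y-d+E\{\sigma\},\qquad \gamma\theta E\{(x')^+\mathbf 1_{\sigma=0}\}=2E\{(x^\circ)^+\}.$$
The expected profit of the period then equals
$$r+\theta x^+-\gamma\theta E\{(x')^+\}-E\{\ell\},\tag{3}$$
where
$$\ell=\theta(x^+-y)+k\mathbf 1_{y>x}+f(y,z)+g(x^\circ),$$
$$f(y,z)=E\{\Lambda(x^\circ-N')^++\lambda(1-\mu)(x^\circ+B)^--\gamma\theta(x')^+\mathbf 1_{\sigma>0}\}.$$

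Outcome $*$ contributes $3\theta\Delta^+$ to the first term of $f$. After a surge, $x'\le y-N\le\Delta$. Hence $f\ge2\theta\Delta^+$. Since $\Delta\ge y-N$, we also have
$$N-y+2\Delta^+\ge\max\{|y-N|,|\Delta|\}.$$
Together with $k=\theta N$ and $\theta\ge1$, these inequalities give $\ell\ge\psi\ge0$ in both cases of (2). The initial level is $-B$, so summing (3) yields
$$V_\tau=\sum_{t=1}^\tau\gamma^{t-1}(r-E\{\ell_t\})-\gamma^\tau\theta E\{x_{\tau+1}^+\}.\tag{4}$$

For (a), consider the positive levels that a safe strategy can reach. At each of them, fix a control that the strategy uses there after some history. Level $N$ occurs only at the start, so its control is $\bar z$. Use these controls, and order up to $N$ at every nonpositive level. Then $x^\circ$ is always a nonzero integer in $[-B,N']$, and every surge leads to a nonpositive level. Thus $f=g=\ell=0$ in every period, and (4) gives the value $r$.

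For (b), note that $H$ consecutive periods are surge-free with probability $(1-\mu)^H\ge1/2$. Therefore, given any history at which an order is placed, the expected sum of $\ell$ over the $H$ periods starting there is at least $\delta/2$.

If $\gamma<1$, the first period has either an order or $\ell\ge B\ge1$, and the claim follows from (4). If $\gamma=1$, any $N+3$ consecutive periods include an order or a period that starts outside $(-1,N+1)$ without an order, because demands are at least one. In a period of the second kind, $\ell\ge1$. Hence every block of $N+H+2$ periods has an expected sum of $\ell$ of at least $\delta/2$, and (4) again gives the claim. ∎

Equation (3) values each unit above level $0$ at $\theta$, which makes all prices equally good except for the risk of a penalty. The surges create this penalty from the single kink of $h$.

When $\delta$ has polynomial length, the demand curve can be made linear.

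**Lemma 2** *Let a depletion system, $H$ and a rational $\delta\in(0,1]$ be given, and let $\gamma=1$ or $\gamma=1-1/(2H)$. In polynomial time one can choose $B$ and construct an instance with the dynamics above and a linear demand curve such that:*

*(a) if the system is safe, some stationary $(B,B+N,p)$ policy has value at least $1$;*

*(b) every policy whose runs all have penalty at least $\delta$ has value at most $-1$.*

**Proof.** For both choices of $\gamma$ we have $\kappa\delta\ge\varepsilon:=\delta/(8(N+H))$. Take $r=\varepsilon/2$ and replace $R$ by
$$\tilde R(d)=R(d)-r_0(1-d/\underline d)^2=d\,\big(\theta+r_0(2\underline d-d)/\underline d^{\,2}\big).$$
The width $\bar d-\underline d$ does not depend on $B$, while $\underline d\ge\mu B$ and $r_0$ is affine in $B$. Hence a $B$ of polynomial length ensures $\bar d\le2\underline d$ and $0\le R-\tilde R\le\varepsilon/4$ on $[\underline d,\bar d]$. The price is now positive and linear in $d$. By Proposition 1, the value in (a) is at least $\varepsilon/4$ and the value in (b) is at most $-\varepsilon/2$. Multiply all prices and costs by $4/\varepsilon$. ∎

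## 4 Bounds

We first show that exponential time suffices. The cost $h$ grows at least at the rate $\min\{h_+,h_-\}$. So Lemma 1(a) yields an integer $U$, computable in polynomial time, with $s^\gamma,S^\gamma\in[-U,U]$.

Without ordering, the inventory falls from any $x\le U$ to $s^\gamma$ or below within $1+2U/\min(\alpha\underline d+\beta)$ periods. Iterating (1) over these periods bounds $\phi(x)$ from below. We obtain a number $U'$, also computable in polynomial time, such that $|c^\gamma|\le U'$ and $|\phi(x)|\le U'$ for all $x\le U$.

**Theorem 4.1** *Given an instance and rationals $\gamma\in(0,1]$ and $\varepsilon>0$, the value $v^\gamma$ can be computed within $\varepsilon$ in exponential time. For each fixed $\gamma<1$, polynomial space suffices.*

**Proof.** Let $V_\tau^*$ be the largest $V_\tau$ subject to $y_t\le U$ for all $t$. Iterating (1) gives
$$\Big|V^*_\tau-\phi(0)-c^\gamma\sum_{t=1}^\tau\gamma^{t-1}\Big|\le\gamma^\tau U'.$$
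Thus $|V_\tau^*/\tau-v^1|\le2U'/\tau$ if $\gamma=1$, and $|(1-\gamma)V_\tau^*-v^\gamma|\le2U'\gamma^\tau$ otherwise. An exponentially large $\tau$ makes this error at most $\varepsilon/2$. For fixed $\gamma<1$, a polynomially large $\tau$ does.

Given a policy, round each order quantity down to a multiple of $\zeta>0$ and each $d_t$ up to the grid $\bar d-\zeta\mathbb Z$. Under the same noise, no new orders occur and each inventory decreases by at most $\tau\zeta(1+\max\alpha)$. The profit falls by at most $C\tau^2\zeta$, where $C$ has polynomial length. So a rational $\zeta$ of polynomial length makes the loss at most $\varepsilon/2$.

The rounded problem has exponentially many actions. Its states lie on a rational lattice and are also exponential in number. Backward induction solves it in exponential time. If $\tau$ is polynomial, depth first evaluation uses polynomial space. ∎

**Theorem 4.2** *For additive demand and a hyperbolic demand curve, $v^\gamma$ can be computed exactly in exponential time.*

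**Proof.** Choose the unit of inventory so that $\underline d$, $\bar d$ and all values of $\beta$ are integers. Let $(y_t,d_t)$ be the decisions of the policy in Lemma 1. Draw one independent $u$ uniformly from $[0,1)$ and set
$$\tilde y_t=\lfloor y_t+u\rfloor,\qquad\tilde d_t=\tilde y_t-\lfloor y_t-d_t+u\rfloor .$$
These decisions are feasible and produce the inventories $\tilde x_t=\lfloor x_t+u\rfloor$. They place an order only when the original policy does.

Averaging over $u$ preserves revenue and inventory cost, because $R$ is affine and $h$ is affine between consecutive integers. Hence integer decisions with $y_t\in[-U,U]$ lose nothing. They define a finite Markov decision process of exponential size, which linear programming solves under either criterion [14]. ∎

## 5 General Demand Case

In this section the firm plays a long game against chance. Its inventory records the position and its prices are the moves.

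**Definition 5.1** *A **coin game** is given by an integer $T\ge2$ and a power of two $W\ge2$, both in binary, and a Boolean circuit. The circuit tells which moves $w\in\{0,\dots,W/2-1\}$ are legal in round $t\in\{0,\dots,T-1\}$ at position $u\in\{0,\dots,W-1\}$. After move $w$, a fair bit $\xi$ is drawn and the position becomes $2w+\xi$. The initial position is $W-1$, and the only legal move in round $0$ is $w=0$. The player wins by making a legal move in all $T$ rounds.*

We use the following theorem of Goldwasser, Kalai and Rothblum [7]. *Every language in P has a public coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.* As usual for space bounded verifiers, coins and messages are read once.

**Lemma 3** *Let $L\in$ EXPTIME. Every string $\chi$ has a coin game that can be won surely if $\chi\in L$, and with probability at most $1/2$ otherwise. The numbers $T$ and $W$, and a legality circuit that takes $\chi$ as an extra input, depend only on $|\chi|$ and are computable in time polynomial in $|\chi|$.*

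**Proof.** Padding each string to a suitable exponential length turns $L$ into a language in P. Consider its verifier on the padding of $\chi$. A configuration, including the position of the input head, has polynomially many bits in $|\chi|$. One step can be computed from the configuration and $\chi$ in polynomial time.

Let a position consist of a configuration and the latest coin. Round $1$ installs the initial configuration. In each later round the legal moves are the successor configurations. A deterministic step has one successor, and so does a coin toss, which uses the latest coin. When the verifier reads a bit from the prover, the player chooses that bit. An accepting configuration repeats, and a rejecting one has no legal move.

Let $T$ exceed the verifier's time bound by three. Unused coins are only private randomness for the player. Hence the best winning probability is the best acceptance probability of a prover. ∎

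The next lemma adapts the standard subset sum reduction so that summands may repeat.

**Lemma 4** *Given a Boolean circuit $C$ on the integers $0\le q<2^n$, one can compute in polynomial time positive integers $J\ge n$, $M$ and $e_1,\dots,e_{2J}$ with the following properties. If $C(q)=1$, then $M+q$ is a sum of $J$ of the $e_j$. If $C(q)=0$, then $M+q$ is not a nonnegative integer combination of the $e_j$.*

**Proof.** Write $C$ with NAND gates. Introduce a variable for each input, a variable for each gate and a slack variable for each gate, $J$ in all. Give each variable $\nu$ a partner $\bar\nu$, and impose $\nu+\bar\nu=1$. For a gate with inputs $\nu_a,\nu_b$, output $\nu_c$ and slack $\nu_s$, impose $\nu_a+\nu_b+2\nu_c+\nu_s=3$. Finally, require the output variable to equal $1$. The nonnegative integer solutions are exactly the accepting computations, and each has exactly $J$ ones.

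Write these equations as $\sum_jm_{ij}\nu_j=f_i$ for $1\le i\le I$, where $0\le m_{ij}\le2$ and $f_i\le3$. Let $\sum_jm_{0j}\nu_j$ be the number whose binary digits are the input variables. With $K=2^{n+1}J$, put
$$e_j=K^{I+1}+\sum_{i=0}^Im_{ij}K^i,\qquad M=JK^{I+1}+\sum_{i=1}^If_iK^i.$$
An accepting computation on $q$ gives $\sum_j\nu_je_j=M+q$.

Conversely, suppose that nonnegative integers $\nu_j$ satisfy this equation. Since $M+q<(J+1)K^{I+1}$, we have $\sum_j\nu_j\le J$. Hence $\sum_jm_{ij}\nu_j<K$ for all $i$, and no carries occur in base $K$. Comparing digits shows that $\nu$ is an accepting computation on $q$. ∎

We now build a depletion system from a coin game. Let
$$\underline z=8,\qquad\bar z=8W-4,\qquad A=(T+2)W,$$
and let $n$ be the least integer with $2^n\ge8AW$. For $0\le t\le T$, a position $u$ and an integer control $z$, define
$$i(t,u)=(T+1-t)W+u,\qquad q(t,u,z)=i(t,u)+A(\bar z-z).$$
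Then $0\le i(t,u)<A$ and $0\le q(t,u,z)<2^n$, and $q(t,u,z)$ determines $(t,u,z)$.

Call $z$ *admissible* at $(t,u)$ if $t<T$ and $z=4(W+u-2w)$ for a legal move $w$, or if $t=T$ and $z=10$. Admissible controls lie in $[\underline z,\bar z]$. Let $C(q)=0$ exactly when $q=q(t,u,z)$ with $z$ admissible at $(t,u)$. Apply Lemma 4 to $C$, and put
$$G=4(M+2^n),\qquad F=nG,\qquad X(t,u)=F+4i(t,u)+1,\qquad N=X(0,W-1)=F+4A-3.$$

There are three kinds of outcomes.

- Two *play* outcomes have demands $z-4\xi$, for $\xi=0,1$.
- One *audit* outcome has demand $F+1-4M-4A(\bar z-z)$.
- The *fixed* outcomes have demands $4e_1,\dots,4e_{2J}$ and $G,G+2,G+2^2,\dots,G+2^n$, which do not depend on $z$.

The audit and each fixed outcome have probability $\rho=1/(2T(2J+n+2))$. The two play outcomes share the remaining probability $1-1/(2T)$ equally. Let $H=T+J$. All these numbers have polynomial length.

At level $X(t,u)$ with $t<T$, the control $4(W+u-2w)$ followed by play outcome $\xi$ leads to $X(t+1,2w+\xi)$. At any level $X(t,u)$, an integer control $z$ followed by the audit leads to
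$$4(M+q(t,u,z)).\tag{5}$$
The audit demand always exceeds $G$, and it takes every level at most $N$ to a level below $G$.

Let $\Sigma$ be the set of nonnegative integer combinations of the fixed demands. It has three properties.

(i) Its elements are even, and those below $G$ are multiples of four.

(ii) The number (5) lies in $\Sigma$ exactly when $z$ is not admissible at $(t,u)$. In that case it is a sum of $J$ fixed demands.

(iii) Every even integer in $[F,F+4A]$ is a sum of $n$ fixed demands.

For (i) and (ii), note that only the demands $4e_j$ can occur in a sum below $G$, and use Lemma 4. For (iii), choose $G$ or $G+2^l$ for each $l=1,\dots,n$, according to the binary digits of the excess over $F$.

**Lemma 5** *If the game can be won surely, the system is safe.*

**Proof.** Let $\tilde x$ be the current level plus all fixed demands so far. Fixed outcomes leave $\tilde x$ unchanged, and the level can be $0$ only if $\tilde x\in\Sigma$. We describe a strategy that ignores fixed outcomes and keeps $\tilde x$ outside $\Sigma$.

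Until the first audit, follow the winning strategy, advancing one round at each play outcome. Then $\tilde x=X(t,u)$ and the control is admissible. The first control is $\bar z$. On reaching $t=T$, use $z=10$ until the next play outcome and $z=8$ thereafter. After that play outcome, $\tilde x\equiv3\pmod4$. So $\tilde x$ is odd at all times before the first audit.

The first audit takes $\tilde x$ below $G$. The result is either the number (5) for an admissible control or a number congruent to $2$ modulo $4$. By (i) and (ii), it is not in $\Sigma$.

From then on, choose $z\in\{8,9\}$ so that $\tilde x-z$ is odd. A play outcome makes $\tilde x$ odd, and a second audit makes it negative. ∎

The converse must allow real controls and untimely orders. Let $\eta=1/(18A)$. Fix a run, number its periods from $0$, and feed it play outcomes $\xi_0,\xi_1,\dots$. Put $u_0=W-1$. If all earlier periods are *faithful*, call period $t<T$ faithful when both of the following hold.

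(F1) If $t=0$, then $|y_0-N|\le\eta$. If $t>0$, no order is placed.

(F2) $y_t-z_t$ is within $\eta$ of $X(t,u_t)-z$ for some $z$ admissible at $(t,u_t)$.

This $z$ is unique and determines a legal move $w_t$. We set $u_{t+1}=2w_t+\xi_t$. The next level is then within $\eta$ of $X(t+1,u_{t+1})$, so errors do not accumulate.

Let the *failure probability* of the run be the probability, for independent fair bits $\xi_t$, that some period $t<T$ is not faithful. The moves $w_t$ form a strategy in the game. Hence the failure probability is at least one minus the best winning probability.

**Lemma 6** *A run with failure probability $\varphi$ has penalty at least $\varphi\eta\rho^{J+1}/2$.*

**Proof.** For $t\le T$, the first $t$ outcomes are all play outcomes with probability $(1-1/(2T))^t\ge1/2$. Given this event, their bits are independent and fair. So with probability at least $\varphi/2$, the run reaches a first unfaithful period $t<T$ through play outcomes only. It suffices to show that, given such a history, periods $t,\dots,t+J$ have an expected penalty of at least $\eta\rho^{J+1}$.

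If (F1) fails, (2) gives a penalty of at least $\eta$ at once. Otherwise $|y_t-X(t,u_t)|\le\eta$ and (F2) fails. There are two cases.

*Case 1: $y_t-z_t$ is farther than $\eta$ from every odd integer.* Then it is within $1-\eta$ of an even integer. Since $2W\le i(t,u_t)<A$, this integer lies in $[F,F+4A]$, and (iii) applies to it. The play outcome $\xi=0$ moves the level to $y_t-z_t$.

*Case 2: $y_t-z_t$ is within $\eta$ of an odd integer.* Write that integer as $X(t,u_t)-z$. Then $|z_t-z|\le2\eta$, so $z$ is an integer in $[\underline z,\bar z]$. It is not admissible, since (F2) fails. The audit moves the level to within $\eta+8A\eta\le1/2$ of $4(M+q(t,u_t,z))$, and (ii) applies.

In both cases, with probability at least $\rho$, the next level is within $1-\eta$ of a sum of at most $J$ fixed demands. With conditional probability at least $\rho^J$, these demands are the next to occur, and the controls cannot affect them. If the run orders before the last of them occurs, it does so at a level of at least $3$ and pays at least $3$. Otherwise the level ends within $1-\eta$ of $0$, where $g\ge\eta$. ∎

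**Theorem 5.1** *For instances with a linear demand curve, it is EXPTIME-complete to distinguish $v^1\ge1$ from $v^1\le-1$. The same holds for $v^\gamma$ when a rational $\gamma<1$ is part of the input.*

**Proof.** Membership follows from Theorem 4.1. For hardness, take $L\in$ EXPTIME and a string $\chi$. Build the game of Lemma 3 and its depletion system. Apply Lemma 2 with $\delta=\eta\rho^{J+1}/4$, using $\gamma=1$ or $\gamma=1-1/(2H)$.

If $\chi\in L$, the system is safe by Lemma 5, so $v^\gamma\ge1$. If $\chi\notin L$, every run has failure probability at least $1/2$. By Lemma 6 its penalty is at least $\delta$, so $v^\gamma\le-1$. ∎

By the time hierarchy theorem, there is therefore a constant $c>0$ such that no deterministic algorithm makes this distinction in time $O(2^{m^c})$ on inputs of length $m$.

The theorem also applies to the reorder point of Lemma 1. We have $v^1=Q(s^1)$, and $Q$ is computable in polynomial time and has Lipschitz constant $\max\{h_+,h_-\}$. Hence computing $s^1$ to an accuracy given in binary is EXPTIME-hard.

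Our next result shows that the prices remain hard when good values of $s$ and $S$ are supplied.

**Theorem 5.2** *Let $\gamma=1$ and $L\in$ EXPTIME. For every $m$ one can construct, in time polynomial in $m$, an instance with a linear demand curve and numbers $s,S$ such that:*

*(a) some stationary $(s,S,p)$ policy has average profit at least $1$;*

*(b) for every stationary $(s',S',p')$ policy with nonnegative average profit, membership in $L$ of any $\chi\in\{0,1\}^m$ can be decided from $s'$, $S'$ and $m+2$ adaptively chosen values of $p'$, using polynomially many arithmetic operations and comparisons.*

**Proof.** Consider the following coin game. In rounds $1,\dots,m$, forced moves store the bits $\chi=(\xi_0,\dots,\xi_{m-1})$ in the position. In round $m+1$ the player claims either $\chi\in L$ or $\chi\notin L$. The game of Lemma 3 is then played on $\chi$, for $L$ or for its complement according to the claim.

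This game can be won surely. After a false claim it is lost with probability at least $1/2$. Apply Lemma 2 to its depletion system with $\delta=2^{-m-3}\eta\rho^{J+1}$, and take $(s,S)=(B,B+N)$. Lemma 5 gives (a).

For (b), observe that all runs of a stationary $(s',S',p')$ policy make the same decisions. Given $\chi$, simulate periods $0,\dots,m+1$ of such a run with $(\xi_0,\dots,\xi_m)=(\chi,0)$. Suppose that one of these periods is not faithful, or that the claim made in period $m+1$ is false. Then the failure probability is at least $2^{-m-2}$. By Lemmas 6 and 2, the average profit is at most $-1$, a contradiction. So the claim is true, and it can be read from the integer nearest to $y_{m+1}-z_{m+1}$. ∎

In particular, let $L$ be EXPTIME-complete. Suppose that each of these instances had a stationary $(s',S',p')$ policy with nonnegative average profit and a description of polynomial length. Suppose also that one polynomial time algorithm, given the description, returned $s'$, $S'$ and any requested price as rationals of length polynomial in $m$. Part (b) would then give EXPTIME $\subseteq$ P/poly.

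## 6 Additive Demand Case

The audit relies on a random $\alpha$. For additive demand we use a different construction, which gives hardness of the exact problem.

A *countdown game* is a finite directed graph whose arcs carry positive integer durations in binary, with parallel arcs allowed. In configuration $(q,c)$, where $q$ is a vertex and $c>0$, the first player names a duration $w\le c$ of some arc leaving $q$, and loses if there is none. The second player chooses an arc of that duration from $q$ to some $q'$. Play continues from $(q',c-w)$. The first player wins when the counter reaches $0$. Deciding the winner from a given configuration is EXPTIME-complete [11].

**Definition 6.1** *A **delay network** has finitely many nodes, some of which are seeds. Each node has a first and a second list of pairs $(j,w)$, where $j$ is a node and $w$ is a positive integer delay. No node is active at a negative time, and exactly the seeds are active at time $0$. A node is active at time $t\ge1$ if each of its two lists contains a pair $(j,w)$ with $j$ active at time $t-w$. The network is **separated** if no node occurs in its own lists and no node occurs both in a first list and in a second list.*

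**Lemma 7** *It is EXPTIME-hard to decide whether a node $i^*$ of a separated delay network is active at a time $t^*\ge0$ given in binary. This holds even if $i^*$ occurs in no second list.*

**Proof.** Take a countdown game with $m$ vertices, and make each vertex a seed. For each duration $w$ available at a vertex $q$, list the corresponding successors as $q_1,\dots,q_m$, with repetitions if necessary. Add nodes $[q,w,l]$ for $1\le l\le m$, with the following lists.

- The second list of $[q,w,l]$ contains only $(q_l,(m+1)w-m+l-1)$.
- Its first list is the same if $l=1$, and contains only $([q,w,l-1],1)$ otherwise.
- Both lists of $q$ consist of the pairs $([q,w,m],1)$ for all available $w$.

For $c\ge1$, node $[q,w,l]$ is active at time $(m+1)c-m+l-1$ exactly when $q_1,\dots,q_l$ are active at time $(m+1)(c-w)$. By induction on $c$, node $q$ is active at time $(m+1)c$ exactly when the first player wins from $(q,c)$.

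No node occurs in its own lists. Now make two copies of every node. Let all first lists refer to first copies and all second lists to second copies. Activity is unchanged and the network is separated. Take a first copy as $i^*$. ∎

Add to the network a node $o$ that is not a seed, with first list $\{(i^*,1)\}$ and an empty second list. The network remains separated. Number its nodes $1,\dots,n$, and let $\bar t$ be the largest of $t^*+1$ and the delays. For this section, put
$$c_i=3\cdot4^i,\qquad K=12\cdot4^n,\qquad F=3(\bar t+1)K,\qquad X(i,t)=F+tK+c_i .$$
A sum of at most three labels $c_i$ is smaller than $K$ and determines the multiset of its indices.

Let $P_1$ consist of the *seed numbers* $X(i,0)$, for all seeds $i$, and the *arc numbers* $wK+c_i-c_j$, for all nodes $i$ and all $(j,w)$ in the first list of $i$. Define $P_2$ in the same way from the second lists. Let $P=P_1\cup(P_2-1)$.

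The depletion system has controls $z\in[0,1]$ and demand $z+b$, where $b$ is uniform on $P$. Let $N=X(o,t^*+1)+1$ and $H=N$. Define the set of *traps* by
$$\mathcal T=\{0\}\cup\{X(i,t):\ i\text{ is active at time }t\}.$$

**Lemma 8** *(a) An integer $x\in[1,N]$ is a trap if and only if both $x$ and $x-1$ lie in $\mathcal T+P$.*

*(b) $N-1\in\mathcal T+P$ if and only if $i^*$ is active at time $t^*$.*

**Proof.** All elements of $\mathcal T$, $P_1$ and $P_2$ are multiples of three. Hence $x$ and $x-1$ both lie in $\mathcal T+P$ exactly when $x$ lies in both $\mathcal T+P_1$ and $\mathcal T+P_2$. Every positive trap has this property, by the definition of activity.

Conversely, consider a representation of $x\le N$ as a trap plus an element of $P_1$ or $P_2$. A positive trap plus a seed number is at least $2F>N$. This leaves three types.

1. Zero plus an arc number, which is below $F$.
2. Zero plus a seed number, which lies in $(F,F+K/4]$.
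3. A positive trap plus an arc number, which exceeds $F+K/2$.

So the two representations of $x$ have the same type. In type 2, $x$ is a trap. In the other types, let the arc numbers come from $(j,w)$ in the first list of $i$ and $(j',w')$ in the second list of $i'$. Separation gives $j\ne i$, $j\ne j'$ and $j'\ne i'$.

Type 1 would give $\{i,j'\}=\{i',j\}$ as multisets, which is impossible. In type 3, let the two traps be $X(l,t)$ and $X(l',t')$. Then
$$t+w=t'+w',\qquad\{l,i,j'\}=\{l',i',j\}\ \text{ as multisets}.$$
It follows that $j=l$, and then that $j'=l'$ and $i=i'$. Thus $i$ is active at time $t+w$, and $x=X(i,t+w)$ is a trap. This proves (a).

For (b), the number $N-1=X(o,t^*+1)$ is a multiple of three and exceeds $F+K$. Any representation of it therefore uses $P_1$ and has type 3. In the notation above, $t+w=t^*+1$ and $\{l,i\}=\{o,j\}$. Hence $j=l$ and $i=o$, so $(j,w)=(i^*,1)$ and $i^*$ is active at time $t^*$. The converse is immediate. ∎

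**Theorem 6.1** *Fix a rational $\gamma\in(0,1]$. For instances with additive demand and a hyperbolic demand curve, deciding whether $v^\gamma\ge1$ is EXPTIME-complete.*

**Proof.** Membership follows from Theorem 4.2. For hardness, apply the construction of Section 3 with $r=1$ to the system above. All $a_\omega$ equal one, so demand is additive.

Suppose that $i^*$ is not active at time $t^*$. By Lemma 8(b), the control $z=1$ at level $N$ avoids $\mathcal T$ for every outcome. By Lemma 8(a), at every integer level in $[1,N]\setminus\mathcal T$, one of the controls $0$ and $1$ does the same. The system is safe, and $v^\gamma\ge1$ by Proposition 1(a).

Suppose now that $i^*$ is active at time $t^*$, and consider any run. In its first period $\Delta=y-z-(N-1)$. If $|\Delta|>1/2$, the penalty exceeds $1/2$. Otherwise, by Lemma 8(b), some outcome moves the level to within $1/2$ of a trap below $N$.

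Let the level be within $1/2$ of a positive trap $x\le N$. An order costs at least $1$. Without an order, the level minus any $z\in[0,1]$ is within $1/2$ of $x$ or of $x-1$. By Lemma 8(a), some outcome then moves the level to within $1/2$ of a smaller trap.

Thus some sequence of at most $N$ outcomes forces either such an order or a level within $1/2$ of $0$. Every run therefore has penalty at least $|P|^{-N}/2$, and Proposition 1(b) gives $v^\gamma<1$. Lemma 7 and the closure of EXPTIME under complement complete the proof. ∎

## 7 Concluding Remarks

The theorem of Chen and Simchi-Levi reduces the ordering decision to two numbers. Our results show that it cannot also yield a polynomial time algorithm. Unless EXPTIME $\subseteq$ P/poly, it cannot yield a short and efficiently usable description of the prices either.

Both the fixed cost and the pricing decision matter. Consider the average criterion. If $k=0$, Lemma 1 gives $v^1=\max Q$, which is a convex quadratic program. If the price is fixed, the threshold problem lies in PSPACE. Indeed, one can scale demands to integers and enumerate the integer pairs $(s,S)$ in $[-U,U]$. Each pair is evaluated by its renewal equations [15], a linear system of exponential order, and linear systems can be solved in space polylogarithmic in their size [2]. So pricing makes the problem strictly harder unless PSPACE $=$ EXPTIME. Under the same hypothesis, Theorem 4.1 shows that Theorem 5.1 cannot hold for a fixed $\gamma<1$.

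Some cases remain open. The gap in Theorem 6.1 may be doubly exponentially small, so we have not shown that approximating the average profit is EXPTIME-hard for additive demand. Our reductions also do not cover purely multiplicative demand or a bounded number of scenarios.
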